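# The Wald Problem with Knapsacks: When Minimax Sampling Must Adapt

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker (DM) runs a continuous-time experiment to choose between two treatments. She pays for her observations, may stop at any time, and cannot exceed a fixed stock of resources. With linear costs alone, or with resource limits alone, the minimax regret sampling rule is known to ignore the data. We show that this can fail when both are present. For every convex cost and every knapsack, history-independent sampling is minimax optimal if and only if the cheapest allocations for successive levels of precision are nested. Otherwise, one interim revision of the sampling plan strictly lowers worst-case regret. In particular, unequal sampling costs and a cap on the sample size, however large, force the DM to adapt. For separable costs, an explicit history-independent rule is within a factor $\sqrt{9/8}$ of minimax. Under Gaussian priors, our argument gives a converse to the optimality result of Liang, Mu and Syrgkanis.

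## 1 Introduction

Should an experimenter who is short of both money and capacity consult her data before deciding what to sample next? Two benchmarks suggest that she need not. With linear sampling costs and adaptive stopping, a fixed Neyman allocation is minimax optimal (Adusumilli 2024, Vemulapati n.d.). With a fixed array of resources and no reason to stop early, a fixed allocation is again minimax optimal (Vemulapati n.d.).

Vemulapati treats these problems separately, and suggests handling adaptive stopping by putting prices on the resources. A price does not enforce a limit, however, and a clinical trial usually faces both: it pays for each patient and cannot enroll more patients than are available. We call the combined problem the *Wald problem with knapsacks*, and we ask when history-independent sampling survives in it.

The answer depends only on a static cost minimization. For each level of precision, find the cheapest feasible allocation that delivers it. If these allocations can be chosen to increase with precision, it is minimax optimal to pass through them in order. If they cannot, every history-independent policy is strictly suboptimal. With linear costs and one shared resource, history independence therefore survives only when the costs are exactly proportional to the resource consumptions.

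The second statement is the main contribution. When the cheapest allocations conflict, one might expect some deterministic compromise between them to be optimal. We rule this out by showing that a DM who knows her sampling path in advance can hold back a small reserve at no first-order loss, and then spend it according to the data. The argument requires no formula for the least favorable prior or the stopping boundary.

We also bound what adaptation can achieve. For separable costs, the worst-case regret of a rationed Neyman allocation is at most 6.1% above minimax, for any number of strata and resources.

### 1.1 Outline

Section 2 reviews earlier work and Section 3 gives the model. Section 4 characterizes when history-independent sampling is minimax optimal. Section 5 bounds the loss when it is not. The longer proofs are in Appendices A and B, and Appendix C treats Gaussian priors.

## 2 Related literature

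**Minimax policies and knapsacks.** Adusumilli (2024) solves the two-treatment Wald problem under minimax regret. Vemulapati (n.d.) extends the solution to unequal costs and, without adaptive stopping, to knapsacks. Both use a two-point prior that makes the DM indifferent among sampling rules. That prior is tied to one sampling ratio, whereas our optimal ratio can change during the experiment. Li and Cheung (2024) bound error probabilities under resource constraints with many arms and no sampling costs.

**Uniformly optimal attention.** The closest result is due to Liang et al. (2022), who build on Greenshtein (1996) and extend Fudenberg et al. (2018). Under a Gaussian prior, they show that a path minimizing posterior variance at every date is optimal across decision problems, and they relate its existence to normal demand. Our condition, and the idea behind its sufficiency, are theirs. They also give examples where their characterization fails, and show that their two-source assumption is needed for it to hold for all payoffs at once. Our converse fixes the payoff and shows that *no* deterministic path is optimal for it.

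**Sequential tests with two populations.** Writing the estimated treatment effect as a Brownian motion on an information clock goes back to Robbins and Siegmund (1974); see also Jennison and Turnbull (2001). There, sampling adapts in order to give fewer patients the worse treatment. Our costs are known and unrelated to the means. Approximating a flat prior on nuisance parameters is a classical device (Kiefer 1957), as is the use of least favorable priors (Wald 1950).

## 3 Setup

### 3.1 The Wald problem with knapsacks

There are $K\ge2$ arms with unknown means $\boldsymbol\mu\in\mathbb R^K$ and known variances $\sigma_a^2>0$. The DM makes a choice $\delta\in\{0,1\}$ with payoff $\theta\delta$, where $\theta=\alpha\cdot\boldsymbol\mu$ and every $\alpha_a\neq0$. The leading case is $K=2$ with $\theta=\mu_1-\mu_2$. In a stratified trial, the arms are treatment-by-stratum cells and the $\alpha_a$ are signed population shares.

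The observation times $q$ must lie in the knapsack
$$\mathcal K=\{q\in\mathbb R^K_{\ge0}:\mathrm Aq\le\boldsymbol\rho\},$$
where $\mathrm A\ge0$ has no zero column and $\boldsymbol\rho>0$. The DM pays $C(q)$, where $C$ is continuous, convex and nondecreasing on $\mathcal K$, with $C(0)=0$.

**Policies.** We use the weak formulation of the usual diffusion model. A policy $\boldsymbol d$ consists of:

- a filtered probability space with measure $\mathbb P_{\mathbf 0}$;
- a continuous, adapted, nondecreasing process $q(r)\in\mathcal K$, with $q(0)=0$;
- orthogonal continuous martingales $x_a(r)$, with $x_a(0)=0$ and $\langle x_a\rangle=\sigma_a^2q_a$;
- an $\mathcal F_\infty$-measurable choice $\delta$.

The measure $\mathbb P_{\boldsymbol\mu}$ has density process $\exp\sum_a(\mu_ax_a-\mu_a^2q_a/2)/\sigma_a^2$, so that $x_a$ has drift $\mu_a\,\mathrm dq_a$. The DM stops by holding $q$ constant. With $Q=q(\infty)$, her regret is
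$$V(\boldsymbol d;\boldsymbol\mu)=\mathbb E_{\boldsymbol\mu}[\theta^+-\theta\delta+C(Q)].$$

A policy is **history-independent** if $q$ is an $\mathcal F_0$-measurable path in $\mathcal K$, stopped at a stopping time. The path may be randomized, and stopping and implementation may use all the data. Let $V^*$ and $V^0$ denote the infimum of $\sup_{\boldsymbol\mu}V(\boldsymbol d;\boldsymbol\mu)$ over all policies and over history-independent policies, respectively.

### 3.2 Plans and the information clock

The estimate $\hat\theta=\sum_a\alpha_ax_a/q_a$ has precision
$$I(q)=\Big(\sum_a\frac{\alpha_a^2\sigma_a^2}{q_a}\Big)^{-1},$$
with $I(q)=0$ if some $q_a=0$. This function is continuous, concave and nondecreasing. It has a unique maximizer $\bar q$ on $\mathcal K$, and we write $\bar I=I(\bar q)$.

A **plan** is a nondecreasing map $g:[0,T]\to\mathcal K$ with $g(0)=0$ and $I(g(t))\ge t$. The DM follows a plan by moving through its points in order, crossing jumps along straight segments. She thus reaches precision $t$ at a cost of at most $C(g(t))$. Let $Z_t=t\hat\theta$ at the moment she first does so, with $Z_0=0$.

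A **one-look policy** starts on a plan $g_0$ with $C(g_0(t))\to0$ as $t\to0$. It specifies finitely many events $H_1,\dots,H_m$ that partition the sample space, with $H_j$ determined by $Z$ up to a level $s_j>0$. On $H_j$ it switches to a plan $g_j$ that agrees with $g_0$ on $[0,s_j]$. Stopping and implementation depend only on $Z$. We allow finite mixtures of such policies, and write $V^1$ for the infimum of their worst-case regrets.

Under a one-look policy, $Z_t=\theta t+W_t$ for a standard Brownian motion $W$ (Appendix A.1).

## 4 Minimax optimal policy – convex costs

**General approach.** The least cost of precision $t\in[0,\bar I]$ is
$$\Gamma(t)=\min\{C(q):q\in\mathcal K,\ I(q)\ge t\}.$$
We call the problem **normal** if some plan $g$ on $[0,\bar I]$ satisfies $C(g(t))=\Gamma(t)$ for all $t$. In the language of producer theory, no arm is an inferior input.

A *cost curve* is a continuous, convex, nondecreasing function $f$ on an interval $[0,T]$, with $f(0)=0$. Concavity of $I$, convexity of $C$ and compactness of $\mathcal K$ make $\Gamma$ a cost curve. In the *reduced problem* for $f$, the DM watches $Z_t=\theta t+W_t$, stops at some $\tau\le T$, chooses $\delta$ and pays $f(\tau)$. Let $v(f)$ be its minimax regret, with randomization allowed.

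**Theorem 1.** *In every problem, $V^*\ge v(\Gamma)$. Moreover:*

*(i) If the problem is normal, then $V^0=V^*=v(\Gamma)$. It is minimax optimal to follow the plan $g$, stop according to a minimax rule of the reduced problem, and implement by the sign of $Z_\tau$, breaking ties with a fair coin.*

*(ii) If the problem is not normal, then $V^*\le V^1<V^0$.*

For linear costs, normality can be read off from $\bar q$.

**Corollary 1.** *Let $C(q)=\sum_ac_aq_a$ with all $c_a>0$, and let $n_a=|\alpha_a|\sigma_a/\sqrt{c_a}$ be the Neyman weights.*

*(a) If all entries of $\mathrm A$ are positive, then $V^0=V^*$ if and only if $\bar q$ is proportional to $n$. With one resource, this holds if and only if $\mathrm A$ is proportional to $c$.*

*(b) If $K=2$ and $\mathrm A$ is arbitrary, then $V^0=V^*$ if and only if either $\bar q$ is proportional to $n$, or the arm with the smaller ratio $\bar q_a/n_a$ has $\bar q_a=\max_{q\in\mathcal K}q_a$.*

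**Proof sketch of theorem 1.** Nature makes her prior diffuse in every direction except $\theta$. Any experiment then amounts to watching one Brownian motion, which gives $V^*\ge v(\Gamma)$ and part (i).

For part (ii), suppose that a plan $g$ is a best response to a least favorable prior. The DM could instead follow $(1-\varepsilon)g(t/(1-\varepsilon))$, which also delivers precision $t$. This is possible because she knows $g$ in advance. By convexity, it leaves room to add $\varepsilon p$ later, for any $p\in\mathcal K$. Since Brownian stopping times are predictable, she can return to $g$ shortly before stopping whenever she does not need this reserve. Its first-order cost can therefore be made arbitrarily small.

She can spend the reserve in two ways. When stopping is imminent, she can buy the cheapest allocation, which helps unless $g$ is already cheapest. When the plan is about to end in a near tie, she can buy $\bar q$, which helps unless $g$ already reaches $\bar I$. If neither helps, the problem is normal.

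### 4.1 Discussion

Consider a two-arm trial with at most $\rho$ subjects and $c_1\neq c_2$. By Corollary 1, it calls for adaptive sampling for every finite $\rho$, although the uncapped problem does not. Saving money requires the ratios $\sigma_a/\sqrt{c_a}$, while making the most of $\rho$ subjects requires the ratios $\sigma_a$. The data tell the DM which concern is likely to matter. Separate supply limits $q_a\le\rho_a$ create no such conflict.

Vemulapati (n.d.) assumes that resources arrive in proportion to their capacities, and cautions that history independence may otherwise fail. Theorem 1 settles this when waiting is costly. Under proportional arrival, the waiting cost is a function of $\max_d(\mathrm Aq)_d/\rho_d$, and the ray to $\bar q$ makes the problem normal.

For a contrasting example, let two arms have unit variances and consume $(2,1)$ and $(1,2)$ units of two resources. Each resource has an initial stock of 3, and only the first is replenished, at unit rate. With a unit cost of waiting,
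$$\mathcal K=\{q\ge0:q_1+2q_2\le3\},\qquad C(q)=(2q_1+q_2-3)^+.$$
For $0<r\le1/3$, the KKT conditions show that $(1+2r/3,\,1-r/3)$ is the unique most precise allocation costing at most $r$. Its second coordinate falls with $r$, so minimax sampling must adapt.

## 5 Near-minimax policy – separable costs

Suppose that $C(q)=\sum_aC_a(q_a)$. For $\ell>0$, define
$$q^\ell=\operatorname*{argmin}_{0\le q\le\bar q}\ \{C(q)+\ell^2/I(q)\}.\tag{1}$$
This problem splits into strictly convex one-dimensional problems. Hence $q^\ell$ is unique, continuous and nondecreasing in $\ell$. It tends to $\bar q$ as $\ell\to\infty$, and to a point of zero cost as $\ell\to0$.

The **rationed Neyman path** moves straight to this zero-cost point and then follows $q^\ell$. By (1), each of its points is the cheapest in the box $[0,\bar q]$ for its precision. With linear costs,
$$q_a^\ell=\min\{\ell n_a,\bar q_a\}.$$
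The DM then samples in Neyman proportions and retires arm $a$ when it reaches its ration $\bar q_a$.

**Theorem 2.** *For separable costs, the rationed Neyman path with a suitable stopping rule has worst-case regret at most $\sqrt{9/8}\,V^*$. In particular, $V^0<1.061\,V^*$.*

*Proof.* We first show that rationing loses at most one ninth of the precision:
$$I(q\wedge\bar q)\ge\tfrac89I(q)\qquad\text{for all }q\in\mathcal K.\tag{2}$$
We may assume $q>0$. Put $\xi_a=q_a/\bar q_a$ and $w_a=\bar I\alpha_a^2\sigma_a^2/\bar q_a$, so that $\sum_aw_a=1$. The first-order condition for $\bar q$ gives $\sum_aw_a\xi_a\le1$. For every $\xi>0$,
$$\max\{1/\xi,\,1\}\le\frac9{8\xi}+\frac{\xi-1}2,$$
because the two differences are $(2\xi-1)^2/(8\xi)$ and $(2\xi-3)^2/(8\xi)$. Averaging with weights $w_a$ gives $\bar I/I(q\wedge\bar q)\le\frac98\bar I/I(q)$, which is (2).

Since $C(q\wedge\bar q)\le C(q)$, the rationed path reaches precision $8t/9$ at a cost of at most $\Gamma(t)$. Along it, $\sqrt{9/8}\,Z_{8t/9}$ is a Brownian motion with drift $\sqrt{8/9}\,\theta$. Apply a minimax rule of the reduced problem for $\Gamma$ to this process; Appendix B.1 shows that one exists. Compared with the reduced problem at drift $\sqrt{8/9}\,\theta$, the error probability is the same, the sampling cost is no larger, and an error costs $\sqrt{9/8}$ times as much. The regret is therefore at most $\sqrt{9/8}\,v(\Gamma)\le\sqrt{9/8}\,V^*$. □

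### 5.1 Discussion

The rule combines the two allocations in Vemulapati (n.d.): the Wald solution sets the proportions and the knapsack solution sets the rations. The constant in (2) is attained by two identical arms sharing one resource, at $\xi=(1/2,3/2)$. We do not claim that the resulting regret bound is sharp.

## 6 Conclusion

With convex costs and hard resource limits, history-independent sampling is minimax optimal exactly when no arm is an inferior input. Otherwise one look at the data improves on it, by a bounded factor when costs are separable. We have not found the minimax policy in that case. Its form, and whether finitely many looks can attain it, remain open.

## References

Adusumilli, Karun. 2024. "How to sample and when to stop sampling: The generalized Wald problem and minimax policies." arXiv:2210.15841.

Baxter, John R., and Rafael V. Chacon. 1977. "Compactness of stopping times." *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 40: 169–181.

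Fudenberg, Drew, Philipp Strack, and Tomasz Strzalecki. 2018. "Speed, accuracy, and the optimal timing of choices." *American Economic Review* 108 (12): 3651–84.

Greenshtein, Eitan. 1996. "Comparison of sequential experiments." *Annals of Statistics* 24 (1): 436–48.

Jennison, Christopher, and Bruce W. Turnbull. 2001. "Group sequential tests with outcome-dependent treatment assignment." *Sequential Analysis* 20: 209–234.

Kiefer, Jack. 1957. "Invariance, minimax sequential estimation, and continuous time processes." *Annals of Mathematical Statistics* 28: 573–601.

Li, Zitian, and Wang Chi Cheung. 2024. "Best arm identification with resource constraints." In *Proceedings of AISTATS*, PMLR 238: 253–261.

Liang, Annie, Xiaosheng Mu, and Vasilis Syrgkanis. 2022. "Dynamically aggregating diverse information." *Econometrica* 90 (1): 47–80.

Revuz, Daniel, and Marc Yor. 1999. *Continuous Martingales and Brownian Motion.* 3rd ed. Springer.

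Robbins, Herbert, and David Siegmund. 1974. "Sequential tests involving two populations." *Journal of the American Statistical Association* 69: 132–139.

Vemulapati, Abhijith. n.d. "Best-arm identification with knapsacks: Minimax policies." Preprint.

Wald, Abraham. 1950. *Statistical Decision Functions.* Wiley.

## A Time change to the information clock

### A.1 Plans and one-look policies

At points $q\le q'$ of a deterministic path, the two estimates of $\theta$ have covariance $1/I(q')$. So along any plan, $Z$ is Gaussian with mean $\theta t$ and covariance $s\wedge t$.

Under a one-look policy, $Z$ coincides on $H_j$ with the process along $g_j$, and that process determines $H_j$. Summing over $j$ shows that $Z$ is again a Brownian motion with drift $\theta$, up to the end of the chosen plan. The regret is thus a function $V(\boldsymbol d;\theta)$ of $\theta$ alone. It is continuous, because the horizon and the cost are bounded.

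### A.2 Arbitrary policies

Fix a symmetric prior $G$ on $\theta$ in the reduced problem. Its posterior at $Z_t=z$ is proportional to $e^{\theta z-\theta^2t/2}G(\mathrm d\theta)$. Implementing by the sign of $Z_t$ is optimal, with posterior regret
$$Y_t=\min\{\mathbb E[\theta^+\mid Z_t],\ \mathbb E[\theta^-\mid Z_t]\}.$$
This is a nonnegative supermartingale with mean $y(t)=\int|\theta|\Phi(-|\theta|\sqrt t)\,\mathrm dG$. The function $y$ is finite and continuous for $t>0$, and $y(t)\uparrow y(0)\in[0,\infty]$ as $t\downarrow0$.

The Bayes regret for a cost curve $f$ is
$$R(f)=\inf_{\tau\le T}\mathbb E[Y_\tau+f(\tau)].$$
Call $f$ *attainable* if some plan $g$ on $[0,T]$ has $C(g(t))\le f(t)$ for all $t$.

**Lemma 1.** *For every symmetric $G$, we have $V^*\ge R(\Gamma)$, and $V^0\ge R(f)$ for some attainable cost curve $f$.*

*Proof. Step 1: reduction.* Suppose a policy satisfies $I(Q)\le T$ and $C(Q)\ge f(I(Q))$, for a cost curve $f$ on $[0,T]$. Let Nature draw $\theta\sim G$, and then draw independent $\mu_a\sim N(0,\sigma_a^2/\eta)$ conditioned on $\alpha\cdot\boldsymbol\mu=\theta$. By Gaussian updating, the likelihood ratio of $\theta$ against $0$ is
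$$\exp(\theta S-\theta^2J/2),\qquad S=I(q+\eta\mathbf 1)\sum_a\frac{\alpha_ax_a}{q_a+\eta},\qquad J=I(q+\eta\mathbf 1)-I(\eta\mathbf 1).\tag{3}$$

For every $\theta$, this ratio is a martingale under the law given $\theta=0$. Under that law, $S$ is therefore a continuous local martingale with quadratic variation $J$. The Dambis–Dubins–Schwarz theorem (Revuz and Yor 1999, Chapter V) gives $S=Z_J$, where $Z$ is a Brownian motion in a filtration for which $J_\infty$ is a stopping time. By (3), $Z$ has drift $\theta$ given $\theta$. This filtration may be larger than that of $Z$, but the value of the Markov stopping problem $R$ is unaffected.

Uniform continuity gives $J\le I(q)+e$ on $\mathcal K$, where $e\to0$ as $\eta\to0$. Put $f^e(t)=f((t-e)^+)$ on $[0,T+e]$. Then $C(Q)\ge f^e(J_\infty)$, and so
$$\sup_{\boldsymbol\mu}V(\boldsymbol d;\boldsymbol\mu)\ge R(f^e).\tag{4}$$

*Step 2: limits.* Let $f_n$ and $f$ be cost curves with horizons $T_n\to T$. Suppose that $f_n\to f$ pointwise on $[0,T)$ and $e_n\to0$. We claim that
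$$R(f)\le\liminf_nR(f_n^{e_n}).\tag{5}$$
If $T=0$, this follows from $R(f_n^{e_n})\ge y(T_n+e_n)$. Otherwise fix $h\in(0,T)$. By monotonicity, $f_n^{e_n}\to f$ uniformly on $[0,T-h]$. Since $Y$ is a supermartingale, truncating any $\tau\le T+h$ at $T-h$ raises $\mathbb EY_\tau$ by at most $y(T-h)-y(T+h)$. Letting $n\to\infty$ and then $h\to0$ proves (5).

Taking $f_n=f=\Gamma$ in (4) and (5) gives $V^*\ge R(\Gamma)$.

*Step 3: history-independent policies.* Take a continuous nondecreasing path from $0$ in $\mathcal K$, including its limit point. Let $f$ be the lower boundary of the convex hull of the pairs $(I(q),C(q))$ along the path. It is a cost curve, and $C(q)\ge f(I(q))$ on the path.

This curve is attainable. Where $(t,f(t))$ is one of the pairs, let $g(t)$ be the first point of the path with precision $t$. On the remaining intervals $f$ is affine, and we interpolate $g$ linearly. Concavity of $I$ and convexity of $C$ give $I(g(t))\ge t$ and $C(g(t))\le f(t)$.

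Now take history-independent policies whose worst-case regrets tend to $V^0$, and apply the Bayes bound of Step 1 conditionally on their paths. This yields attainable curves $f_n\le\max_{\mathcal K}C$, with plans $g_n$, and numbers $e_n\to0$, such that $R(f_n^{e_n})\le V^0+o(1)$. By Helly's selection theorem, along a subsequence $T_n\to T$ and $(f_n,g_n)\to(f,g)$ pointwise on $[0,T)$. Extend $f$ and $g$ to $T$ by left limits, or by zero if $T=0$. Then $f$ is an attainable cost curve, and (5) gives $R(f)\le V^0$. □

## B Proofs of results

### B.1 Proof of theorem 1

We first construct a least favorable prior. Three further lemmas show that, against such a prior, a plan can be a best response only in a normal problem.

**Lemma 2.** *Let $\mathcal D$ be either the one-look policies or the rules of the reduced problem for $\Gamma$, and let $v=\inf_{\mathcal D}\sup_\theta V(\boldsymbol d;\theta)$. There is a symmetric prior $G$, not concentrated at $0$, such that $\int V(\boldsymbol d;\theta)\,\mathrm dG\ge v$ for all $\boldsymbol d\in\mathcal D$.*

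*Proof.* Precision is bounded, so $v>0$. Given $\boldsymbol d$, take $b>0$ and a small $h>0$ below all its look levels. Modify $\boldsymbol d$ in two ways:

- If it would stop before $h$, continue to $h$ and keep its decision.
- If $|Z|$ hits $b$ before $h$, override it by stopping and implementing by the sign of $Z$.

The first change adds at most the cost of precision $h$, which vanishes as $h\to0$. The second adds at most $|\theta|e^{-2b|\theta|}\le1/b$. As $|\theta|\to\infty$, the modified policy errs with exponentially small probability, and its stopping level tends to zero in probability. Its regret therefore lies in $C_0(\mathbb R)$. So it suffices to prove the inequality for policies with regret in $C_0(\mathbb R)$.

These regret functions form a convex set disjoint from the open convex set $\{u\in C_0(\mathbb R):\sup u<v\}$. The latter contains every nonpositive function, so a separating functional is a positive measure. Normalized to mass one, it gives a prior with the required inequality.

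The class $\mathcal D$ is closed under $(Z,\delta)\mapsto(-Z,1-\delta)$, so we may symmetrize this prior. It is not concentrated at $0$, where immediate stopping has no regret. □

For the next three lemmas, fix a symmetric $G$ not concentrated at $0$, and an attainable cost curve $f$ on $[0,T]$ with plan $g$. Lemmas 3 and 4 assume $T>0$. By convexity, $f$ is Lipschitz on $[0,T']$ for every $T'<T$.

Let $\mathcal F_t$ now denote the augmented filtration of $Z$. On bounded intervals, the law of $Z$ is equivalent to Wiener measure. Hence $\mathcal F_0$ is trivial, all martingales are continuous, and all stopping times are predictable (Revuz and Yor 1999, Chapters IV–V).

Let $\tau$ attain $R(f)$. It exists by finite-horizon optimal stopping for the continuous process $X_t=Y_t+f(t)$. (If $y(0)=\infty$, use $X_t\wedge(1+\mathbb E[X_T\mid\mathcal F_t])$, which is of class (D) and has the same optimal times.)

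At a state $Z_u=0$, the posterior $G_u\propto e^{-\theta^2u/2}G$ is symmetric. Observing for a further $s$ lowers the expected value of $Y$ by
$$\int|\theta|\big(\Phi(|\theta|\sqrt s)-\tfrac12\big)\,\mathrm dG_u\ \ge\ \kappa\sqrt s,\tag{6}$$
where $\kappa>0$ can be chosen uniformly over $u,s\in[0,\bar I]$. For fixed $s$, the corresponding gain at $Z_u=z$ is continuous in $(u,z)$ for $u>0$.

**Lemma 3.** *(a) For all $t\in(0,T)$ and $\zeta>0$, we have $\mathbb P(\tau>t,\ |Z_t|\le\zeta)>0$.*

*(b) If $f$ is strictly increasing on $[u_1,u_2]\subset(0,T)$, with $u_1<u_2$, then $\mathbb P(u_1<\tau<u_2)>0$.*

*Proof.* (a) Choose $s<T-t$ so small that $\kappa\sqrt s>f(u+s)-f(u)$ for all $u\le t$. By (6), stopping at $0$ is not optimal, so $\tau>0$ almost surely. The zeros of $Z$ accumulate at $0$. Hence, for some $t_0>0$, the first zero after $t_0$ precedes $\tau\wedge t$ with positive probability.

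By continuity, continuing for $s$ is strictly better than stopping throughout a strip $[t_0,t]\times[-\zeta',\zeta']$ with $0<\zeta'\le\zeta$. So $\tau$ does not stop in this strip. From that zero, $Z$ stays in the strip until $t$ with positive probability.

(b) Suppose not, and fix $u\in(u_1,u_2)$. By (a), the event $\{\tau>u_1,\ Z_u>b\}$ has positive probability for every $b$, and on it $\tau\ge u_2$ almost surely. But $Y_u\to0$ as $Z_u\to\infty$. For large $b$, we therefore have $Y_u+f(u)<f(u_2)$ on this event, and stopping at $u$ improves on $\tau$. □

We next measure the value of a stronger signal. Fix $t\in(0,T)$ and an event $H\in\mathcal F_t$ contained in $\{\tau>t,\ |Z_t|\le b\}$. Under $\mathbb P^\lambda$, let $\theta\sim G$, and let $Z$ have drift $\theta$ before $t$ and $\lambda\theta$ afterwards. Keep $\tau$ and $\delta=1\{Z_\tau\ge0\}$ fixed as functions of the path, and set
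$$L=\theta^+-\theta\delta+f(\tau),\qquad\varphi_H(\lambda)=\mathbb E^\lambda[L1_H].$$
Let $N_\lambda=Z_\tau-Z_t-\lambda\theta(\tau-t)$. Differentiating the Girsanov density gives
$$\varphi_H'(\lambda)=\mathbb E^\lambda[1_HL\theta N_\lambda],\qquad\varphi_H''(\lambda)=\mathbb E^\lambda\big[1_HL\theta^2\big(N_\lambda^2-(\tau-t)\big)\big].$$
Here $0\le L\le|\theta|+f(T)$, and each posterior moment of $\theta$ at level $t$ is bounded on $H$. This justifies the differentiation. The Cauchy–Schwarz inequality and Wald's identity then give
$$|\varphi_H'(1)|\le M\sqrt{\mathbb P(H)\,\mathbb E[(\tau-t)1_H]},\qquad|\varphi_H''(\lambda)|\le M(T-t)\mathbb P(H).\tag{7}$$
The constant $M$ depends only on $G$, $f$, $b$ and a positive lower bound for $t$.

**Lemma 4.** *Suppose no one-look policy has Bayes regret below $R(f)$. Then for all such $t$ and $H$, and every $p\in\mathcal K$ with $I(p)\ge t$,*
$$\big(C(p)-f(t)\big)\mathbb P(H)+\frac{I(p)-T}{2(T-t)}\,\varphi_H'(1)\ge0.\tag{8}$$

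*Proof.* Let $\nu$ be a stopping time taking finitely many values in $(0,t]$, and put $H'=H\cap\{\nu=t\}$. Let $k=1-\varepsilon$, with $\varepsilon>0$ so small that $t/k^2\le(t+T)/2$. Let $\Lambda$ be $T$ times the Lipschitz constant of $f$ on $[0,(t+T)/2]$.

The DM starts on $g_0(u)=kg(u/k)$, for $u\le t$. This is a plan because $I$ is concave and $I(0)=0$. She looks at level $\nu$ and acts as follows.

*Off $H'$, she returns to $g$.* She continues with the plan $g(u\vee(\nu/k))$ for $u\in(\nu,T]$, and uses $(\tau,\delta)$. If $\tau\ge\nu/k$, she pays at most $f(\tau)$. Otherwise, whether she stops before or after the look, she pays at most $f(\tau/k)\le f(\tau)+\Lambda\varepsilon$.

*On $H'$, she spends the reserve on $p$.* Define $\lambda>0$ by
$$\lambda^2=1+\varepsilon\,\frac{I(p)-T}{T-t}\ \ge\ k.$$
For $s\in(t,T]$, her plan at level $t+\lambda^2(s-t)$ is
$$k\,g\big(s\vee(t/k)\big)+\varepsilon p.$$
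These points lie in $\mathcal K$, are nondecreasing in $s$, and dominate $g_0(t)$. By concavity, their precision is at least
$$ks+\varepsilon I(p)\ \ge\ t+\lambda^2(s-t).$$
To verify the inequality, note that both sides are affine in $s$, that it holds at $s=t$, and that it is an equality at $s=T$. So this is a plan.

On $H'$, she applies $(\tau,\delta)$ to the path that equals $Z_s$ for $s\le t$ and
$$Z_t+\big(Z_{t+\lambda^2(s-t)}-Z_t\big)/\lambda\qquad\text{for }s>t.$$
This path has law $\mathbb P^\lambda$. Since $\tau>t$ on $H'$, convexity bounds her cost by
$$kf\big(\tau\vee(t/k)\big)+\varepsilon C(p)\le f(\tau)+\varepsilon\big(C(p)-f(t)\big)+\Lambda\varepsilon\,1\{\tau<t/k\}.$$

We have described a one-look policy. Subtracting $R(f)$ from its Bayes regret gives
$$0\le\varphi_{H'}(\lambda)-\varphi_{H'}(1)+\varepsilon\big(C(p)-f(t)\big)\mathbb P(H')+\Lambda\varepsilon\big[\mathbb P(\tau<\nu/k)+\mathbb P^\lambda(H',\ \tau<t/k)\big].$$
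Divide by $\varepsilon$ and let $\varepsilon\to0$. The last probability vanishes, because $\mathbb P^\lambda\to\mathbb P$ in total variation and $\tau>t$ on $H'$. Hence
$$0\le\frac{I(p)-T}{2(T-t)}\,\varphi_{H'}'(1)+\big(C(p)-f(t)\big)\mathbb P(H')+\Lambda\,\mathbb P(\tau\le\nu).\tag{9}$$

Since $\tau$ is positive and predictable, there are stopping times $\tau_j<\tau$ increasing to $\tau$. Round $\tau_j$ up to a positive grid so fine that the result is below $\tau$ with probability at least $1-1/j$. Let $\nu_j$ be the minimum of that result and $t$. Then $\mathbb P(\tau\le\nu_j)\to0$ and $\mathbb P(\tau>t,\ \nu_j<t)\to0$. Using $\nu_j$ in (9) and applying dominated convergence gives (8). □

**Lemma 5.** *If no one-look policy has Bayes regret below $R(f)$, then $T=\bar I$ and $f=\Gamma$. In particular, the problem is normal.*

*Proof.* First, $T>0$. Indeed, following the ray to $\bar q$ up to a small precision $s$ costs $O(s)$, so by (6) it beats immediate stopping.

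*The plan is cheapest.* Attainability gives $f\ge\Gamma$. Suppose that $f-\Gamma\ge w>0$ on a nondegenerate interval $[u_1,u_2]\subset(0,T)$. There $f$ is positive, and hence strictly increasing by convexity. By Lemma 3(b), the event $\{u_1<\tau<u_2,\ |Z_\tau|<b\}$ has positive probability for some $b$.

The martingale $\mathbb E[\tau\mid\mathcal F_t]$ is continuous and equals $\tau$ at time $\tau$. So for every $\zeta>0$, there is a rational $t\in(u_1,u_2)$ for which
$$H=\{\tau>t,\ |Z_t|\le b,\ \mathbb E[\tau-t\mid\mathcal F_t]\le\zeta\}$$
has positive probability. Choose $p$ with $I(p)=t$ and $C(p)=\Gamma(t)$, scaling down a minimizer if necessary. Then (7) and (8) give
$$0\le-w+M\sqrt\zeta/2.$$
Since $M$ does not depend on $\zeta$, this fails for small $\zeta$. By continuity, $f=\Gamma$ on $[0,T]$.

*The plan reaches $\bar I$.* Suppose $T<\bar I$. Then $f=\Gamma$ is Lipschitz on all of $[0,T]$. Put $t=T-s$ with $0<s<T/2$, and let $H=\{\tau>t,\ |Z_t|\le\zeta\}$. By (6), we can choose $\zeta\in(0,1]$ so small that $Y_t-\mathbb E[Y_T\mid\mathcal F_t]\ge\kappa\sqrt s/2$ on $H$. Lemma 3(a) gives $\mathbb P(H)>0$.

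On $H$, the optimal rule does at least as well as continuing to $T$. Under $\mathbb P^0$, the data after $t$ carry no information about $\theta$. Therefore
$$\varphi_H(1)\le\mathbb E[(Y_T+f(T))1_H],\qquad\varphi_H(0)\ge\mathbb E[(Y_t+f(t))1_H].$$
Taylor's theorem and (7) now give
$$\varphi_H'(1)\le\varphi_H(1)-\varphi_H(0)+Ms\,\mathbb P(H)\le\big(-\kappa\sqrt s/2+O(s)\big)\mathbb P(H).$$
Taking $p=\bar q$ in (8), we obtain
$$0\le C(\bar q)-\frac{\kappa(\bar I-T)}{4\sqrt s}+O(1),$$
which fails for small $s$. Thus $T=\bar I$, and $C(g(t))=\Gamma(t)$ for all $t$. □

*Proof of Theorem 1.* Take $G$ from Lemma 2 for the reduced problem. Together with Lemma 1, it gives $v(\Gamma)\le R(\Gamma)\le V^*$.

The value $v(\Gamma)$ is attained. For a randomized stopping time $\tau$, the average regret at $\pm\theta$ is minimized by the sign rule. It then equals
$$\mathbb E_0\Big[e^{-\theta^2\tau/2}\Big(\tfrac12|\theta|e^{-|\theta Z_\tau|}+\Gamma(\tau)\cosh(\theta Z_\tau)\Big)\Big],$$
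where $\mathbb E_0$ is Wiener expectation. Applying $\tau$ to $Z$ or $-Z$ with equal probability makes this the regret at $\theta$ itself. The randomized stopping times bounded by $\bar I$ are compact in a topology in which $\tau\mapsto\mathbb E_0U_\tau$ is continuous for every continuous process $U$ with integrable supremum (Baxter and Chacon 1977). The supremum over $\theta$ is thus lower semicontinuous, and it has a minimizer.

If the problem is normal, using this rule along $g$ gives worst-case regret at most $v(\Gamma)$. This proves (i).

If it is not normal, take $G$ from Lemma 2 for the one-look policies, and take $f$ from Lemma 1. By Lemma 5, some one-look policy $\boldsymbol d$ has Bayes regret below $R(f)$. Hence
$$V^*\le V^1\le\int V(\boldsymbol d;\theta)\,\mathrm dG<R(f)\le V^0,$$
which proves (ii). □

### B.2 Proof of corollary 1

Suppose the problem is normal. Its plan ends at $\bar q$, so it lies in the box $[0,\bar q]$. By uniqueness in (1), it passes through every $q^\ell$. Each $q^\ell$ is therefore cheapest in all of $\mathcal K$ for its precision.

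If $\bar q$ is not proportional to $n$, choose $\ell$ and arms $a,b$ with $\bar q_a/n_a<\ell<\bar q_b/n_b$. The marginal cost of reducing variance through arm $i$ is $(q_i/n_i)^2$. So at $q^\ell$, raising $q_a$ and lowering $q_b$ at constant precision would save money. Some resource $d$ with $\mathrm A_{da}>0$ must therefore bind at $q^\ell$.

Since $\bar q\ge q^\ell$ is feasible and $\bar q_b>q_b^\ell$, we must have $\mathrm A_{db}=0$. This is impossible in case (a). In case (b), it gives $\bar q_a=\rho_d/\mathrm A_{da}=\max_{\mathcal K}q_a$.

Conversely, assume the stated condition and let $\ell\le\max_i\bar q_i/n_i$. Then $q^\ell$ minimizes the objective in (1) either with no constraints, or under the single constraint $q_a\le\bar q_a$, which holds on all of $\mathcal K$. The rationed path is thus cheapest in $\mathcal K$, and the problem is normal.

With one resource, $\bar q_a$ is proportional to $|\alpha_a|\sigma_a/\sqrt{\mathrm A_{1a}}$. Theorem 1 completes the proof. □

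## C Gaussian prior

**Setup.** Let $\boldsymbol\mu\sim N(\boldsymbol\mu^0,\Sigma)$, with $\Sigma$ positive definite and $\alpha\cdot\boldsymbol\mu^0=0$. The DM now minimizes Bayes regret. The precision she gains about $\theta$ is
$$I_\Sigma(q)=\min_{\alpha\cdot u=1}u^\intercal\big(\Sigma^{-1}+\operatorname{diag}(q_a/\sigma_a^2)\big)u-\frac1{\alpha^\intercal\Sigma\alpha}.$$
This function is continuous, concave and nondecreasing, with $I_\Sigma(0)=0$. Define plans, $\Gamma$ and normality using $I_\Sigma$. Let $Z$ be the posterior mean of $\theta$ divided by its posterior variance.

**Theorem 3.** *A history-independent policy is Bayes optimal if and only if the problem is normal. If it is not normal, some one-look policy has Bayes regret strictly below the infimum over history-independent policies.*

*Proof.* Let $G=N(0,\alpha^\intercal\Sigma\alpha)$. Under any policy, the likelihood ratio of $\theta$ against $0$ is exactly $\exp(\theta Z-\theta^2I_\Sigma(q)/2)$. As in Step 1 of Lemma 1, $Z$ is a Brownian motion with drift $\theta$ on the clock $I_\Sigma$. The proof of Lemma 1 therefore applies to Bayes regrets, with $e=0$.

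Every policy thus has Bayes regret at least $R(\Gamma)$, and in a normal problem the plan $g$ attains this bound. Also, the infimum over history-independent policies is at least $R(f)$ for some attainable $f$. Lemmas 3–5 use only the Brownian law of $Z$, the listed properties of the precision function, and a maximizer $\bar q$ of positive precision. If the problem is not normal, Lemma 5 gives a one-look policy with Bayes regret below $R(f)$. □

**Discussion.** Suppose there is one budget constraint, and the cost is strictly increasing and convex in expenditure. Normality then says that the uniformly optimal strategy of Liang et al. (2022) exists up to the budget. In binary choice from prior indifference, their sufficient condition for history independence is therefore also necessary, for any number of sources.
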